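\documentclass[reqno]{amsart}
\usepackage{amssymb}
\def\N{{\mathbb{N}}}
\def\Q{{\mathbb{Q}}}
\def\R{{\mathbb{R}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title[Existence under periodicity constraint]{A short existence proof for infinite-horizon problems under periodicity constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the existence theorem of Blot, Bouadi and Nazaret for discounted variational problems on periodic functions. It consists in differentiating one monotone function, the lower limit of the costs accumulated along a minimizing sequence. It needs no averaging operator, no weak compactness and no semicontinuity theorem.
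\end{abstract}

\maketitle
\noindent
{MSC 2020:} 49J05, 49J45, 49N20.\\
{Key words:} infinite horizon, periodic trajectory, Tonelli's existence theorem.

\section{Introduction}

This note concerns the existence of a best periodic trajectory for a criterion whose dependence on time is merely measurable.

In a growth model with a discount rate, periodicity is a way of treating all generations alike. With this motivation, Blot, Bouadi and Nazaret \cite{BBN} minimize
\begin{equation}\label{model}
J(x):=\int_0^{+\infty}e^{-rt}L(t,x(t),x'(t))\,dt
\end{equation}
over the $T$-periodic functions $x:\R_+\to\R^n$ with a given initial value. Their main existence result \cite[Theorem 4.2]{BBN} provides a solution of class $W^{1,1}$ when $L$ is a nonnegative Carath\'eodory function, convex and superlinear in the velocity. Their Theorem 4.3 is a variant in $W^{1,\alpha}$. They transfer each assumption from $L$ to the averaged Lagrangian
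\begin{equation}\label{average}
\Lambda(s,z,y):=(1-e^{-rT})\sum_{k=0}^{+\infty}e^{-rkT}L(s+kT,z,y),
\end{equation}
and then quote existence theorems of Tonelli type on $[0,T]$ from \cite{BGH,Da}. The analytic difficulty lies in the quoted theorems.
\medskip

We shall prove both results without either step. For a uniformly convergent minimizing sequence $x_k\to x$, we consider the nondecreasing function
\[
V(t):=\liminf_{k\to+\infty}\int_0^te^{-rs}L(s,x_k(s),x_k'(s))\,ds,
\]
which is bounded by $\inf J$. Fatou's lemma and a supporting hyperplane show that $V'(t)\geq e^{-rt}L(t,x(t),x'(t))$ almost everywhere. An integration then gives $J(x)\leq\inf J$.
\medskip

Many proofs of Tonelli's theorem are available. The usual ones combine weak compactness in $L^1$ with a lower semicontinuity theorem. For Carath\'eodory integrands, the latter is obtained from Mazur's lemma and an approximation outside sets of small measure (see \cite{Da}), or from convex duality and measurable selections (see \cite{Ro,Cl}). The elementary proof of Roskovec and Soudsk\'y \cite{RS} uses the theorems of Egorov and Lusin and nested partitions. It reaches Carath\'eodory integrands through the Scorza-Dragoni theorem, and gives existence when $\alpha>1$. Soga \cite{So} proceeds by discretization, for $C^2$ Lagrangians with a positive definite Hessian in the velocity and a complete flow. For unbounded time intervals, see Baum \cite{Bm} and Balder \cite{Ba}.

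The closest arguments are those of Cesari \cite{Ce} and Olech \cite{Ol}, to whom we owe the ideas of differentiating a limit of accumulated costs and of testing velocities against fixed linear forms. They extract that limit by Helly's theorem, separate its singular part, and conclude by closure theorems for set-valued maps having Cesari's property (Q). Our simplification is to take lower limits throughout. These need no extraction, are automatically measurable, and satisfy inequalities in the required direction. Of the set-valued theory there remains only Lemma \ref{point}, a scalar counterpart of the known fact that superlinear growth implies property (Q).
\medskip

The note is arranged as follows. Section 2 fixes the notation and lists the classical facts that we use. Section 3 contains the whole existence proof (Theorems \ref{main} and \ref{alpha}). Section 4 is an independent complement on the necessary condition \cite[Theorem 5.2]{BBN}, whose printed statement needs a correction.

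\section{Notation and Preliminaries}

We fix $r>0$, $T>0$ and $\eta\in\R^n$. The Euclidean inner product and norm are written $p\cdot y$ and $|y|$. A function $L(t,z,y)$ is a Carath\'eodory function if it is Lebesgue measurable in $t$ for all $(z,y)$ and continuous in $(z,y)$ for a.e.\ $t$. Then $t\mapsto L(t,u(t),v(t))$ is measurable whenever $u$ and $v$ are, as one sees by approximating them by simple functions.

For $\alpha\in[1,+\infty)$, let $X^\alpha$ be the set of $T$-periodic functions $x:\R_+\to\R^n$ which are absolutely continuous on $[0,T]$ and satisfy $x(0)=\eta$ and $x'\in L^\alpha(0,T;\R^n)$.

This is the admissible class of \cite{BBN}. There it is written $x_0+W^{1,\alpha}_{T,0}$, where $x_0\in X^\alpha$ and $W^{1,\alpha}_{T,0}$ is the closure of the $T$-periodic $C^1$ functions vanishing at $0$, for the $W^{1,\alpha}$ norm with weight $e^{-rt}$ on $\R_+$. Indeed, summing a geometric series shows that on periodic functions this norm is equivalent to that of $W^{1,\alpha}(0,T)$. The closure therefore consists of the periodic extensions of the elements of $W^{1,\alpha}(0,T)$ vanishing at $0$ and $T$, since these elements form a complete space in which $C_c^\infty(0,T)$ is dense.

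Besides Fatou's lemma, we use three textbook facts.
\begin{itemize}
\item[(i)] (Ascoli.) A uniformly bounded equicontinuous sequence of functions from $[0,T]$ to $\R^n$ has a uniformly convergent subsequence.
\item[(ii)] (Lebesgue.) A nondecreasing function $V:\R_+\to\R$ is differentiable a.e., and $\int_0^SV'\leq V(S)-V(0)$ for all $S>0$. A locally integrable function is a.e.\ the derivative of its indefinite integral.
\item[(iii)] (Supporting hyperplane.) If $h:\R^n\to\R$ is convex and $v\in\R^n$, there is $q\in\R^n$ such that $h(v)\leq h(y)+q\cdot(v-y)$ for all $y\in\R^n$.
\end{itemize}

\section{Existence results for Problem \eqref{model}}

We begin with a lemma on sequences of vectors. It is the only place where convexity and continuity play a role.

\begin{lemma}\label{point}
Let $\varphi:\R^n\times\R^n\to\R_+$ be lower semicontinuous and convex in its second variable, with $\varphi(z,y)/|y|\to+\infty$ as $|y|\to+\infty$, uniformly in $z$. Let $z_k\to z$ in $\R^n$, let $(y_k)$ be any sequence in $\R^n$, and let $v\in\R^n$ and $w\in\R$ satisfy
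\[
\forall p\in\Q^n,\quad \liminf_{k\to+\infty}\big[\varphi(z_k,y_k)+p\cdot(v-y_k)\big]\leq w.
\]
Then $\varphi(z,v)\leq w$.
\end{lemma}

\begin{proof}
Let $q$ be given by (iii) for $h=\varphi(z,\cdot)$ at $v$. Choose $p_j\in\Q^n$ with $p_j\to q$, and then indices $k_1<k_2<\cdots$ such that
\[
\varphi(z_{k_j},y_{k_j})+p_j\cdot(v-y_{k_j})\leq w+1/j.
\]
Since $(p_j)$ is bounded and $\varphi$ is uniformly superlinear, $(y_{k_j})$ is bounded. Let $y$ be one of its cluster points. The choice of $q$ and lower semicontinuity give
\[
\varphi(z,v)\leq\varphi(z,y)+q\cdot(v-y)\leq w.\qedhere
\]
\end{proof}

We come to the main result, which is \cite[Theorem 4.2]{BBN}.

\begin{theorem}\label{main}
Assume that $L:\R_+\times\R^n\times\R^n\to\R_+$ has the following properties.
\begin{itemize}
\item[(a)] It is a Carath\'eodory function.
\item[(b)] $L(t,z,\cdot)$ is convex for a.e.\ $t$ and all $z$.
\item[(c)] $L(t,z,y)\geq\rho(y)$ for a.e.\ $t$ and all $(z,y)$, where $\rho:\R^n\to\R_+$ satisfies $\rho(y)/|y|\to+\infty$ as $|y|\to+\infty$.
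\item[(d)] $J$ is finite at some element of $X^1$.
\end{itemize}
Then $J$ attains its minimum on $X^1$.
\end{theorem}

\begin{proof}
Let $m:=\inf_{X^1}J$, which is finite by (d). Choose $x_k\in X^1$ with $J(x_k)\to m$ and $J(x_k)\leq m+1$, and set
\[
f_k(t):=e^{-rt}L(t,x_k(t),x_k'(t))\geq0.
\]
For all $R,S>0$ there is a constant $c=c(R,S)$, independent of $k$, such that
\begin{equation}\label{growth}
R\,|x_k'|\leq f_k+c\quad\text{a.e.\ on }[0,S].
\end{equation}
Indeed, we may take $c=RN$, where $N>0$ is so large that $\rho(y)\geq Re^{rS}|y|$ for $|y|\geq N$.

\medskip
{\bf Step 1: an admissible limit.} For finitely many non-overlapping intervals $[s_i,t_i]\subset[0,T]$, integrating \eqref{growth} gives
\begin{equation}\label{equi}
\sum_i|x_k(t_i)-x_k(s_i)|\leq\frac{m+1}{R}+\frac{c(R,T)}{R}\sum_i(t_i-s_i).
\end{equation}
The right-hand side is arbitrarily small if we take first $R$ large and then $\sum_i(t_i-s_i)$ small. In particular $(x_k)$ is equicontinuous, and $x_k(0)=\eta$. By (i) and periodicity, a subsequence, still denoted by $(x_k)$, converges uniformly on $\R_+$ to a $T$-periodic function $x$ with $x(0)=\eta$. Inequality \eqref{equi} passes to the limit, so $x$ is absolutely continuous on $[0,T]$. Thus $x\in X^1$.

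\medskip
{\bf Step 2: its cost.} For $t\geq0$ and $p\in\Q^n$, set
\[
V(t):=\liminf_{k\to+\infty}\int_0^tf_k,\qquad
g_p:=\liminf_{k\to+\infty}\,(f_k-p\cdot x_k').
\]
The function $V$ is nondecreasing and $0\leq V\leq m$. Let $0\leq s<t$. Since the lower limit is superadditive, $V(t)-V(s)\geq\liminf_k\int_s^tf_k$. Moreover $\int_s^tx_k'\to x(t)-x(s)$. Hence
\begin{equation}\label{key}
V(t)-V(s)-p\cdot\big(x(t)-x(s)\big)\geq\liminf_{k\to+\infty}\int_s^t(f_k-p\cdot x_k')\geq\int_s^tg_p.
\end{equation}
The last inequality is Fatou's lemma. It applies because, by \eqref{growth} with $R>|p|$, the integrands are bounded below on $[0,t]$ by a common constant. This bound and \eqref{key} also show that $g_p$ is locally integrable.

Divide \eqref{key} by $t-s$ and let $s\uparrow t$. By (ii), and since $\Q^n$ is countable, for a.e.\ $t$ we have $g_p(t)\leq V'(t)-p\cdot x'(t)$ simultaneously for all $p\in\Q^n$. In other words, for a.e.\ $t$,
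\[
\forall p\in\Q^n,\quad\liminf_{k\to+\infty}\big[f_k(t)+p\cdot(x'(t)-x_k'(t))\big]\leq V'(t).
\]
By (a)--(c), for a.e.\ $t$ we may apply Lemma \ref{point} with $\varphi=e^{-rt}L(t,\cdot,\cdot)$, $z_k=x_k(t)$, $y_k=x_k'(t)$, $v=x'(t)$ and $w=V'(t)$. It gives $e^{-rt}L(t,x(t),x'(t))\leq V'(t)$. Using (ii) once more, we obtain
\[
J(x)\leq\int_0^{+\infty}V'(t)\,dt\leq\sup V\leq m.\qedhere
\]
\end{proof}

The version in $W^{1,\alpha}$, which is \cite[Theorem 4.3]{BBN}, follows at once.

\begin{theorem}\label{alpha}
Let $\alpha\in(1,+\infty)$ and let $L:\R_+\times\R^n\times\R^n\to\R_+$ satisfy {\rm(a)}, {\rm(b)} and the following conditions.
\begin{itemize}
\item[(c$'$)] $L(t,z,y)\geq a(t)+b|y|^\alpha$ for a.e.\ $t$ and all $(z,y)$, where $b>0$ and the function $a\geq0$ is integrable for $e^{-rt}dt$.
\item[(d$'$)] $J$ is finite at some element of $X^\alpha$.
\end{itemize}
Then $J$ attains its minimum on $X^\alpha$.
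\end{theorem}

\begin{proof}
We have $X^\alpha\subset X^1$, and Theorem \ref{main} with $\rho(y)=b|y|^\alpha$ gives a minimizer $x$ on $X^1$. Since $be^{-rT}\int_0^T|x'|^\alpha\leq J(x)<+\infty$, it belongs to $X^\alpha$.
\end{proof}

{\bf Remarks.}
\begin{itemize}
\item The two extensions mentioned at the end of \cite[Section 4]{BBN} are covered. First, the proofs are unchanged if, instead of (a), $L$ is lower semicontinuous in $(z,y)$ for a.e.\ $t$ and jointly measurable (Lebesgue in $t$, Borel in $(z,y)$). Second, in Theorem \ref{alpha} the functions $L$ and $a$ may change sign, since replacing $L$ by $L-a$ changes $J$ by a constant.
\item Periodicity is not essential. Applying Step 1 on every $[0,S]$, with a diagonal extraction, one can replace $X^1$ by any class of locally absolutely continuous functions starting at $\eta$ which is closed, among such functions, under locally uniform convergence. On a bounded interval, the same lines prove Tonelli's theorem itself.
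\item Avoiding \eqref{average} also removes a difficulty: contrary to \cite[Lemma 4.1]{BBN}, averaging need not preserve (a). Take $n=1$ and
\[
L(t,z,y)=y^2+e^{rkT}z^2(1+z^2)^{-k-1}\quad\text{for }t\in[kT,(k+1)T).
\]
Then (a)--(d) hold, but for $s\in[0,T)$ we have $\Lambda(s,0,y)=y^2$, whereas $\Lambda(s,z,y)=y^2+1-e^{-rT}$ for $z\neq0$.
\end{itemize}

\section{Necessary conditions of optimality}

The introduction of \cite{BBN} announces an Euler--Lagrange equation for the averaged Lagrangian. However, \cite[Theorem 5.2]{BBN} asserts the equation $D_2L=\frac{d}{dt}D_3L$ on $\R_+\setminus T\N$, for $L$ itself. In that form the statement is false.

\begin{example}
Let $n=1$ and $\alpha=2$. Take a nonzero $\psi\in C_c^\infty(0,T)$, extended by $0$ to $\R$, and set
\[
\omega(t):=e^{rt}\big(\psi(t)-\psi(t-T)\big),\qquad L(t,z,y):=y^2+(y-\omega(t))^2.
\]
Since $\omega$ and all its derivatives are bounded, the assumptions of \cite[Theorem 5.2]{BBN} hold. For $x\in X^2$, periodicity gives $\int_0^{+\infty}e^{-rt}\omega x'\,dt=0$, so that
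\[
J(x)=\int_0^{+\infty}e^{-rt}\big(2|x'|^2+\omega^2\big)\,dt.
\]
The constant $\eta$ is thus the unique minimizer. Along it $D_2L=0$, while $D_3L=-2\omega$ is not constant on $(0,T)$.
\end{example}

The averaged equation, with a discount term, follows from the classical argument of du Bois-Reymond (see \cite{BGH}), which we include for completeness. Conditions (A) and (B) below are consequences of the assumptions of \cite[Theorem 5.2]{BBN}. Condition (C) is the usual growth condition. It strengthens assumption (c) of that theorem, which as printed concerns bounded velocities only.

\begin{proposition}
Let $\alpha\in(1,+\infty)$ and let $L$ be of class $C^2$. Assume that there are $c_0,c_1>0$ and, for every $R>0$, a constant $M_R$ such that
\begin{itemize}
\item[(A)] $c_0|y|^\alpha\leq L\leq c_1(1+|y|^\alpha)$ and $D_{33}L$ is positive definite, everywhere;
\item[(B)] $|DL|+|D^2L|\leq M_R(1+t)$ when $|z|\leq R$ and $|y|\leq R$;
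\item[(C)] $|D_2L|+|D_3L|\leq M_R(1+|y|^\alpha)$ when $|z|\leq R$.
\end{itemize}
Then every local minimizer $x$ of $J$ on $X^\alpha$ is of class $C^2$ on $\R_+\setminus T\N$, and on $(0,T)$ it satisfies
\[
\frac{d}{ds}D_3\Lambda(s,x,x')=D_2\Lambda(s,x,x')+rD_3\Lambda(s,x,x').
\]
\end{proposition}

\begin{proof}
Set $G:=e^{-rs}\Lambda/(1-e^{-rT})$, so that $J(u)=\int_0^TG(s,u,u')\,ds$ for $u\in X^\alpha$. By (A) and (B), the series \eqref{average} converges locally uniformly together with its derivatives of order at most two. Hence $G$ is $C^2$ and satisfies (A) and (C) for $s\in[0,T]$, with other constants. By (C), we may differentiate $J$ under the integral sign in the direction of any function of $C_c^\infty(0,T;\R^n)$, extended periodically. The du Bois-Reymond lemma then gives a constant $P_0$ such that, a.e.\ on $(0,T)$,
\[
D_3G(s,x,x')=P(s):=P_0+\int_0^sD_2G(\sigma,x,x')\,d\sigma .
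\]
By strict convexity and superlinearity, $D_3G(s,z,\cdot)$ is a bijection of $\R^n$. Its inverse $Y(s,z,\cdot)$ is $C^1$ in all variables, by the implicit function theorem. Since $x'=Y(s,x,P)$ a.e., we find successively that $x$ is $C^1$, that $P$ is $C^1$, and that $x$ is $C^2$ on $(0,T)$, hence on $\R_+\setminus T\N$. The identity $P'=D_2G(s,x,x')$ is the stated equation.
\end{proof}

\end{document}
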